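# The Stopping Time of the Adaptive Level Set Method

Claude

*Autonomous unpublished manuscript*

**Abstract—The adaptive level set method of Combettes and Luo minimizes a convex function over a compact convex subset of $\mathbb R^N$ and stops when it has proved that a tolerance $\varepsilon$ is met. Its infeasibility test involves the net displacement of the iterates. We determine what this term gains, assuming that the test uses a fixed strict upper bound on the diameter of the feasibility set and that the selected subgradients stay away from zero. The solution set is arbitrary. Without the displacement term, every run takes order $\varepsilon^{-2}$ iterations. With it, every run takes $o(\varepsilon^{-2})$. Under an unknown error bound with exponent $\vartheta\in\,]0,1]$, a run takes $O(\varepsilon^{\vartheta-2})$ iterations and the iterates converge. In the worst case, no tighter test that is valid for all convex objectives improves this exponent. For $\vartheta=1$, a cyclic schedule of levels reduces the count to $O(\ln(1/\varepsilon)\ln\ln(1/\varepsilon))$. The constants may depend on the problem and on the run.**

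**Keywords—Error bound, Fejér monotonicity, infeasibility detection, level set method, nondifferentiable optimization, stopping rule.**

## I. Introduction

Let $J\colon\mathbb R^N\to\mathbb R$ be convex and let $S\subset\mathbb R^N$ be nonempty, compact, and convex. Total variation restoration and minimax set theoretic restoration are both instances of the problem

$$\text{minimize } J(x)\ \text{ subject to } x\in S. \tag{1}$$

We denote its optimal value by $\alpha^*$ and its solution set by $S^*$. In image recovery $N$ is large, $\alpha^*$ is unknown, and $S^*$ need not be a singleton. One therefore wants a method that stores few vectors and recognizes by itself that a tolerance $\varepsilon$ has been met.

The method of Combettes and Luo [6] has both properties. It takes Polyak steps [15] towards a trial level, which it raises after proving that the level is below $\alpha^*$. The proof is the inequality

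$$\sum_k\rho_k>\beta(2\gamma-\beta). \tag{2}$$

Here the sum collects the squared steps made since the last detection, $\beta$ is the net displacement over these steps, and $\gamma$ bounds the diameter of $S$. The earlier tests of Kim, Ahn, and Cho [10] and of Kiwiel [11] have the threshold $\gamma^2$. A test of the form (2), with a radius that may shrink, also appears in the ballstep methods of [12].

It is observed in [6] that (2) is tighter than the tests of [10], [11]. We ask whether this changes the order of the stopping time, and whether a still tighter test would change it further. The answer involves the error bound

$$(\forall x\in S)\quad d(x,S^*)\le\kappa\,(J(x)-\alpha^*)^{\vartheta}, \tag{3}$$

where $\kappa>0$ and $\vartheta\in\,]0,1]$ are not known to the algorithm. For a fixed $\gamma>\operatorname{diam}S$, and for runs whose subgradients stay away from zero, we prove the following.

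- The threshold $\gamma^2$ always requires order $\varepsilon^{-2}$ iterations, whereas (2) always requires $o(\varepsilon^{-2})$.
- Under (3), test (2) requires $O(\varepsilon^{\vartheta-2})$ iterations and makes the whole sequence of iterates converge.
- For each $\vartheta$, there is a planar problem on which no tighter valid test has a better order, even if it uses all past subgradients.
- For $\vartheta=1$, a different schedule of levels lets the displacement certify the tolerance in $O(\ln(1/\varepsilon)\ln\ln(1/\varepsilon))$ iterations.

To our knowledge, the best previous bound on the stopping time of such methods with fixed $\gamma$ is the general estimate $O(\varepsilon^{-2})$ of [11]. The convergence theorems of [6], [7] concern the best objective value, not the iterates. Under growth conditions, other methods *reach* an $\varepsilon$-solution in fewer than $\varepsilon^{\vartheta-2}$ iterations [9], [16], [17], but their iteration bounds serve as stopping rules only if the growth constants are known. Cutting plane methods give certificates in $O(\ln(1/\varepsilon))$ iterations for fixed $N$ [14], with storage of order $N^2$ or more. The methods studied here store a fixed number of vectors.

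Section II collects basic estimates. The main results are in Section III, and Sections IV and V apply them to the two recovery problems of [6]. The proofs are in Appendix A.

## II. Mathematical foundation

### A. Basic facts

We write $d(x)=d(x,S^*)$. The projector onto a closed convex set $C$ is $P_C$, the normal cone to $S$ at $x$ is $N_S(x)$, and $L$ is the largest norm of a subgradient of $J$ at a point of $S$. Set

$$r(\eta)=\max\{d(x)\mid x\in S,\ J(x)\le\alpha^*+\eta\}.$$

By compactness, $r(\eta)\to0$ as $\eta\downarrow0$. By convexity, $r(c\eta)\le c\,r(\eta)$ for $c\ge1$.

### B. Level steps

Given $x_0,\dots,x_n\in S$, let $\overline\alpha_n=\min_{k\le n}J(x_k)$ and take a nonzero $g_n\in\partial J(x_n)$. The *level step with gap* $\eta>0$ is

$$\alpha_n=\overline\alpha_n-\eta,\qquad t_n=\frac{J(x_n)-\alpha_n}{\|g_n\|^2},\qquad x_n^+=P_S(x_n-t_ng_n). \tag{4}$$

Thus $x_n^+=x_n-t_n(g_n+h_n)$, where $h_n\in N_S(x_n^+)$ and $\|h_n\|\le\|g_n\|$. Put

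$$f_n=J(x_n)-\alpha^*,\qquad \sigma_n=t_n\|g_n\|,\qquad \rho_n=\sigma_n^2+t_n^2\|h_n\|^2.$$

Since $\eta\le J(x_n)-\alpha_n\le f_n+\eta$, we have

$$t_n\ge\eta/L^2,\qquad t_n\eta\le\sigma_n^2\le t_n(f_n+\eta),\qquad \|x_n^+-x_n\|\le\sigma_n\le\frac{f_n+\eta}{\|g_n\|}. \tag{5}$$

For $s\in S$, put $b_n=\langle g_n\mid x_n-s\rangle+\langle h_n\mid x_n^+-s\rangle$. Expanding $\|x_n-t_ng_n-s\|^2$ around $x_n$ and around $x_n^+$ gives

$$\Delta_n:=\|x_n^+-s\|^2-\|x_n-s\|^2=-2t_nb_n+2\sigma_n^2-\rho_n. \tag{6}$$

### C. Standing assumptions

We fix $\gamma>D=\operatorname{diam}S$. The tolerance only decides where a run is cut off, so we analyze the infinite run obtained by ignoring it. We assume that

$$\mu=\inf_n\|g_n\|>0. \tag{7}$$

This is verified for the applications in Sections IV and V. Unless otherwise stated, implied constants may depend on the problem and on the run, but not on $\varepsilon$.

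The next estimates are of a classical type [15].

**Lemma 1** *A level step with gap $\eta$ satisfies the following for every $s\in S^*$.*

(i) $\Delta_n\le-t_n(b_n-\eta)\le-t_n(f_n-\eta)$.

(ii) $\Delta_n\le-\rho_n+2t_n(\alpha^*-\alpha_n)\le-\rho_n/2+2\eta^2/\mu^2$.

(iii) *If $f_n\le2\eta$, then $d(x_n^+)\le2r(\eta)+3\eta/\mu$. Otherwise, $d(x_n^+)^2\le d(x_n)^2-\eta f_n/(2L^2)$.*

## III. Algorithm

### A. Description

The following is [6, Algorithm 6] with constant $\gamma$, organized in stages.

**Algorithm 2** Fix $x_0\in S$, $\eta_0>0$, and $\lambda\in\,]0,1[$. Set $n=m=0$.

Step 1. Begin stage $m$: set $\eta_m=\lambda^m\eta_0$, $y_m=x_n$, and $l=n$.

Step 2. Compute the level step with gap $\eta_m$ and set $\beta=\|y_m-x_n^+\|$.

Step 3. If $\sum_{k=l}^n\rho_k\le\beta(2\gamma-\beta)$, *accept* the step: set $x_{n+1}=x_n^+$, increase $n$ by one, and go to Step 2.

Step 4. Otherwise the test *fires*. If $\eta_m\le\varepsilon$, stop. If not, set $x_{n+1}=x_n$, increase $n$ and $m$ by one, and go to Step 1.

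Every stage is finite, since $\rho_k\ge\eta_m^2/L^2$ and the threshold is at most $\gamma^2$. When the test fires, $\alpha_n<\alpha^*$ [6, Prop. 5]. Hence, at termination, the best iterate is $\varepsilon$-optimal. It need not be the last one.

Let $T(\varepsilon)$ be the total number of iterations and $n_m$ the number in stage $m$. The accepted steps of that stage lead from $y_m$ to $y_{m+1}$. Let $\tau_m$ be the sum of their step sizes $t_n$, and let $\beta_m=\|y_{m+1}-y_m\|$.

### B. Main result

**Theorem 3** *Under the standing assumptions, Algorithm 2 has the following properties as $\varepsilon\downarrow0$.*

(i) $T(\varepsilon)=o(\varepsilon^{-2})$.

(ii) *If (3) holds, then $T(\varepsilon)=O(\varepsilon^{\vartheta-2})$. Moreover, $(x_n)_{n\ge0}$ converges to some $x_\infty\in S^*$, and the iterate at which the algorithm stops is within $O(\varepsilon^\vartheta)$ of $x_\infty$.*

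The proof has three ingredients. The first bounds the length of a stage by its displacement.

**Proposition 4** *Set $K=2\gamma/(\gamma-D)$ and $\overline r(\eta)=Kr(\eta)+3\eta/\mu$. For every $m$:*

(i) $(n_m-1)\eta_m^2/L^2\le\eta_m\tau_m\le2\gamma\beta_m$.

(ii) $d(y_{m+1})\le\overline r(\eta_m)$.

If $S^*$ is a singleton, then $\beta_m\le d(y_m)+d(y_{m+1})$, and we obtain the dimension-free bound

$$(\forall m\ge1)\quad n_m\le1+4\gamma L^2\,\overline r(\eta_{m-1})/\eta_m^2. \tag{8}$$

In general, the iterates could drift along $S^*$ and thereby postpone the detection. Lemma 1(i) allows $\|y_m-s\|^2$ to grow by $\eta_m\tau_m$ during a stage, which is too much to exclude a drift of order one. The second ingredient shows that, in finite dimension, almost all of this error cancels.

**Proposition 5** *For every $s\in S^*$ and $\theta>0$, there exists $C>0$ such that*

$$(\forall m\in\mathbb N)\quad\|y_{m+1}-s\|^2\le\|y_m-s\|^2+\theta\eta_m\tau_m+C\eta_m. \tag{9}$$

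A related cancellation, for finitely many step vectors, underlies the perceptron cycling theorem [3]. Our proof uses a splitting of the space in the spirit of the $\mathcal{VU}$-decomposition [13], and limits of empirical measures as in [5].

The third ingredient turns (9) into a rate. It adapts two known properties of Fejér monotone sequences: they have finite length when the target set has interior points [1, Ch. 5], and they approach their limit along normal directions [2].

**Lemma 6** *Let $(y_m)$ be any sequence in $S$ and set $\beta_m=\|y_{m+1}-y_m\|$. Let $(d_m)$ be a summable positive sequence with $d(y_m)\le d_m$ for large $m$. Suppose that, for every $s\in S^*$ and $\theta>0$, there exists $C$ such that, for large $m$,*

$$\|y_{m+1}-s\|^2\le\|y_m-s\|^2+\theta\beta_m+Cd_m. \tag{10}$$

*Then $\sum_{j\ge m}\beta_j=O\big(\sum_{j\ge m}d_j\big)$.*

### C. Comparisons with other detection rules

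The tests of [10] and [11] are, respectively, $\sum_k\sigma_k^2>\gamma^2$ and $\sum_k\rho_k>\gamma^2$. With fixed $\gamma$, their order does not benefit from any error bound.

**Proposition 7** *If either of these tests replaces (2) in Algorithm 2, then every run satisfying (7) has $\liminf_{\varepsilon\downarrow0}\varepsilon^2T(\varepsilon)\ge\gamma^2\mu^2/4$.*

To discuss tighter rules, define

$$\check J_n\colon x\mapsto\max_{0\le k\le n}\big(J(x_k)+\langle g_k\mid x-x_k\rangle\big).$$

Call a rule *sound* if it fires at iteration $n$ only when $\min\check J_n(S)>\alpha_n$. The function $\check J_n$ is convex and agrees with all observed values and subgradients. Hence a rule that sees only $S$ and these observations must be sound if it is to be correct for every convex objective.

Test (2) is sound. Indeed, if $s\in S$ and $\check J_n(s)\le\alpha_n$, then (6) gives $\Delta_k\le-\rho_k$ throughout the current stage, so that $\sum_k\rho_k\le\beta(2\gamma-\beta)$.

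**Theorem 8** *Let $\vartheta\in\,]0,1]$, $\lambda\in\,]0,1[$, $S=[-1,1]^2$, and $\gamma>\operatorname{diam}S$. There exist a convex function $J$ with a unique minimizer and satisfying (3), a subgradient selection, and initial data $x_0,\eta_0$ with the following property. If Algorithm 2 uses any sound rule that fires whenever (2) holds, then (7) is satisfied and*

$$\liminf_{\varepsilon\downarrow0}\ \varepsilon^{2-\vartheta}\,T(\varepsilon)>0.$$

This covers (2) itself, so the exponent in Theorem 3(ii) is exact. It also covers the tightest sound rule, which stores all subgradients and minimizes $\check J_n$ at every iteration.

### D. A cyclic variant

Theorem 8 concerns gaps that only decrease. If they may increase again, one can start very close to $S^*$, take comparatively long steps, and return. Such an excursion has a small displacement relative to its steps, which is what a certificate requires.

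**Algorithm 9** Fix $y_1=x_0\in S$ and $\eta_1=1/2$. For $m=1,2,\dots$:

Step 1. Starting from $y_m$, perform and accept $m$ level steps with each of the gaps $\eta_m,\eta_m/2,\eta_m/4,\dots,\eta_m^4$ in turn. Let $y_{m+1}$ be the final point, $\tau_m$ the sum of the step sizes, and $\beta_m=\|y_{m+1}-y_m\|$.

Step 2. If $\eta_m+2\gamma\beta_m/\tau_m\le\varepsilon$, stop.

Step 3. Set $\eta_{m+1}=\eta_m^2$ if $\beta_m\le m^{3/4}\eta_m$, and $\eta_{m+1}=\eta_m$ otherwise.

**Theorem 10** *Whenever Algorithm 9 stops, its best iterate is $\varepsilon$-optimal. If (7) holds and (3) holds with $\vartheta=1$, it stops after $O(\ln(1/\varepsilon)\ln\ln(1/\varepsilon))$ iterations.*

Termination is not asserted for other problems. Alternating the iterations of Algorithm 9 with those of an independent run of Algorithm 2 gives the guarantees of both at twice the cost.

## IV. Application to total variation image recovery

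In [6, Section IV], $J$ is the discrete total variation. The set $S$ is defined by a quadratic bound on the residual and is intersected with a ball if necessary.

Suppose that $S$ contains no constant image. Then $\alpha^*>0=J(0)$, so every subgradient at a point of $S$ has norm at least $\alpha^*/\max_{x\in S}\|x\|$. Thus (7) holds.

On the compact semialgebraic set $S$, the functions $d$ and $J-\alpha^*$ are continuous, semialgebraic, and have the same zeros. The Łojasiewicz inequality [4, Cor. 2.6.7] therefore gives (3) for some $\vartheta>0$. By Theorem 3, the images converge and $T(\varepsilon)=O(\varepsilon^{\vartheta-2})$, even when a singular blur leaves several solutions.

In denoising, $S$ is a ball of some radius $R>0$. At a solution $s$, there is a nonzero $g\in\partial J(s)$ with $-g\in N_S(s)$. Hence

$$(\forall x\in S)\quad J(x)-\alpha^*\ge\langle g\mid x-s\rangle\ge\frac{\|g\|}{2R}\|x-s\|^2.$$

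The solution is unique, (8) applies, and $T(\varepsilon)=O(\varepsilon^{-3/2})$.

## V. Application to minimax set theoretic image recovery

In [6, Section V], $J=\max_i d(\cdot,S_i)$ for finitely many closed convex sets $S_i$ with no common point in $S$. The subgradients selected there are unit vectors, so (7) holds.

Suppose that $S$ is a polytope and that each $S_i$ is a hyperslab or a halfspace. Hoffman's theorem [8] bounds the distance to a nonempty polyhedron by a multiple of the largest violation of its defining inequalities. It gives (3) with $\vartheta=1$. Algorithm 2 then stops in $O(1/\varepsilon)$ iterations and Algorithm 9 in $O(\ln(1/\varepsilon)\ln\ln(1/\varepsilon))$.

The experiment in [6] has one further set, an affine subspace $A$. In that case (3) holds with $\vartheta=1/2$, so $T(\varepsilon)=O(\varepsilon^{-3/2})$. To see this, let $\Pi$ be the polytope of points of $S$ within distance $\alpha^*$ of every hyperslab. By Hoffman's theorem, an $\eta$-optimal point is within $O(\eta)$ of some $x\in\Pi$, and $d(x,A)\le\alpha^*+O(\eta)$.

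- If some point of $\Pi$ is closer than $\alpha^*$ to $A$, then moving $x$ towards it by a fraction $O(\eta)$ yields a solution.
- Otherwise, $S^*$ consists of the points of $\Pi$ at which the affine map $\mathrm{Id}-P_A$ takes its value $w$ of least norm. Since $\|x-P_Ax-w\|^2\le d(x,A)^2-\|w\|^2=O(\eta)$, Hoffman's theorem gives $d(x)=O(\sqrt\eta)$.

## VI. Conclusion

Under the standing assumptions, the displacement term in (2) lowers the worst-case exponent of the stopping time from $2$ to $2-\vartheta$ on problems satisfying (3), and it makes the iterates converge. Tightening the test cannot lower this exponent further, but changing the schedule of gaps does so when $\vartheta=1$. For non-unique solutions our constants come from compactness and are not explicit. We leave open whether they can be made effective, and whether the iterates converge without an error bound.

## Appendix A – Proofs

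*Proof of Lemma 1:* The subgradient and normal cone inequalities give $b_n\ge f_n$.

(i): Use (6), $\rho_n\ge\sigma_n^2$, and $\sigma_n^2\le t_n(b_n+\eta)$.

(ii): The first inequality follows from (6) and $\sigma_n^2=t_n(f_n+\alpha^*-\alpha_n)$. For the second, note that $\alpha^*-\alpha_n\le\eta$ and $2t_n\eta\le2\sigma_n\eta/\mu\le\rho_n/2+2\eta^2/\mu^2$.

(iii): If $f_n\le2\eta$, then $d(x_n)\le2r(\eta)$ and $\sigma_n\le3\eta/\mu$. Otherwise, apply (i) with $s=P_{S^*}x_n$, $t_n\ge\eta/L^2$, and $f_n-\eta\ge f_n/2$. ∎

*Proof of Proposition 4:* (i): This is trivial if $n_m=1$. Otherwise, use (5) and the failure of (2) at the last accepted step.

(ii): Suppose that $f_n\ge K\eta_m$ throughout stage $m$. Then $D>0$. Fix $s\in S^*$. If $\alpha_n<\alpha^*$, then $\rho_n\ge t_nf_n\ge Kt_n\eta_m$. Thus, whatever the sign of $\alpha^*-\alpha_n$, Lemma 1(ii) yields

$$\Delta_n\le-(1-2/K)\rho_n=-(D/\gamma)\rho_n.$$

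Let $x^+$ be the last trial point of the stage and $\beta=\|y_m-x^+\|$. Summing over the stage gives

$$\frac D\gamma\sum_n\rho_n\le\|y_m-s\|^2-\|x^+-s\|^2\le\beta(2D-\beta)\le\frac D\gamma\,\beta(2\gamma-\beta),$$

which contradicts (2). Hence some iterate of the stage satisfies $d(x_n)\le Kr(\eta_m)$. Since $K\ge2$, Lemma 1(iii) keeps the subsequent iterates of the stage within $\overline r(\eta_m)$ of $S^*$. ∎

*Proof of Proposition 5:* The convex set $\mathcal K=\partial J(s)+N_S(s)$ contains $0$. Let $V$ be the largest linear subspace contained in the convex cone $\bigcup_{a\ge0}a\mathcal K$, and set $P=P_V$ and $Q=\mathrm{Id}-P$. By convexity, $\mathcal K$ contains a ball of $V$ with center $0$ and some radius $c>0$. Since $\langle w\mid x-s\rangle\le J(x)-\alpha^*$ for $w\in\mathcal K$ and $x\in S$,

$$(\forall x\in S)\quad c\|P(x-s)\|\le J(x)-\alpha^*. \tag{A1}$$

The set $F=\{(g',h')\in\partial J(s)\times N_S(s)\mid g'+h'\in V\}$ is nonempty and closed. Define

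$$e(g,h)=\min_{(g',h')\in F}\big(\|g-g'\|+\|h-h'\|\big),\qquad e_n=e(g_n,h_n).$$

*Part 1: motion orthogonal to $V$.* Let $(g',h')$ attain $e_n$ and put $z=g_n+h_n-g'-h'$. Then $\|z\|\le e_n$ and $Qz=Q(g_n+h_n)$. By monotonicity,

$$\langle g_n-g'\mid x_n-s\rangle\ge0,\qquad\langle h_n-h'\mid x_n^+-s\rangle\ge0.$$

Hence $\langle z\mid x_n-s\rangle\ge-e_n\sigma_n$, and

$$\langle Qz\mid x_n-s\rangle\ge-e_n\big(\sigma_n+\|P(x_n-s)\|\big).$$

We also have $t_n\|Qz\|\le\sigma_n$. Expanding $Q(x_n^+-s)=Q(x_n-s)-t_nQz$ therefore gives

$$\|Q(x_n^+-s)\|^2-\|Q(x_n-s)\|^2\le t_ne_n\big(2\|P(x_n-s)\|+3\sigma_n\big). \tag{A2}$$

*Part 2: a truncated distance.* Consider stage $m$, write $\eta=\eta_m$, and set $M=1/c+2/\mu$ and

$$\Phi(x)=\|x-s\|^2-\min\{\|P(x-s)\|^2,\ M^2\eta^2\}.$$

We claim that $\Phi(x_n^+)-\Phi(x_n)\le C_1\eta t_ne_n$, where $C_1>0$ depends only on $c$, $\mu$, and $L$. There are three cases.

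- Suppose $\|P(x_n^+-s)\|>M\eta$. Then (A1) and (5) force $f_n>\eta$, so $\Delta_n\le0$. The term subtracted in $\Phi$ is maximal at $x_n^+$, and hence $\Phi$ does not increase.
- Suppose $f_n\ge(1+M^2L^2)\eta$. Then Lemma 1(i) gives $\Delta_n\le-M^2\eta^2$, and again $\Phi$ does not increase.
- Otherwise, $\Phi(x_n^+)=\|Q(x_n^+-s)\|^2$, while $\Phi(x_n)\ge\|Q(x_n-s)\|^2$. By (A1) and (5), both $\|P(x_n-s)\|$ and $\sigma_n$ are at most a constant times $\eta$. The claim follows from (A2).

Let $E_m$ be the sum of $t_ne_n$ over the accepted steps of stage $m$. Summing the claim yields

$$\|y_{m+1}-s\|^2\le\|y_m-s\|^2+M^2\eta_m^2+C_1\eta_mE_m. \tag{A3}$$

*Part 3: averaging.* It remains to show that $\sup_m(E_m-\theta\tau_m)<\infty$ for every $\theta>0$. Suppose not. Since $(e_n)$ is bounded, there is a subsequence of stages with $\tau_m\to\infty$ and $E_m\ge\theta\tau_m$.

For each such stage, give mass $t_n/\tau_m$ to the point $(x_n,x_n^+,g_n,h_n)$ of each accepted step. This defines probability measures on the compact set

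$$Z=\{(x,x^+,g,h)\mid x,x^+\in S,\ g\in\partial J(x),\ h\in N_S(x^+),\ \|h\|\le L\}.$$

Let $\pi$ be a weak limit point. Then $\int e\,d\pi\ge\theta$. Over the accepted steps,

$$\sum_n t_n(g_n+h_n)=y_m-y_{m+1},\qquad\sum_n t_nb_n\le\eta_m\tau_m+D^2,$$

the latter by Lemma 1(i). Dividing by $\tau_m$ and passing to the limit, we get

$$\int(g+h)\,d\pi=0,\qquad\int\big(\langle g\mid x-s\rangle+\langle h\mid x^+-s\rangle\big)\,d\pi\le0.$$

Both inner products are nonnegative on $Z$, so they vanish on the support of $\pi$. At such a point, for every $y\in\mathbb R^N$,

$$J(y)\ge J(x)+\langle g\mid y-x\rangle\ge J(s)+\langle g\mid y-s\rangle.$$

Thus $g\in\partial J(s)$, and likewise $h\in N_S(s)$.

The distribution of $g+h$ under $\pi$ therefore has mean zero and support $W\subset\mathcal K$. A linear functional that is nonnegative on $W$ must vanish on $W$. Hence $0$ lies in the relative interior of $\operatorname{conv}W$. The convex cone generated by $W$ is then a subspace, so $W\subset V$. Consequently $e=0$ on the support of $\pi$, a contradiction. ∎

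*Proof of Lemma 6:* Put $R_m=\sum_{j\ge m}d_j$ and $\ell_m=\sum_{j\ge m}\beta_j$. Choose $s_0,\dots,s_q\in S^*$ that span the affine hull of $S^*$, and let $\bar s$ be their barycenter. Given $\theta$, choose $C$ so that, for large $j$, the affine function

$$A_j(s)=\|y_j-s\|^2-\|y_{j+1}-s\|^2+\theta\beta_j+Cd_j$$

is nonnegative at every $s_i$. Then

$$2|\langle y_{j+1}-y_j\mid s_i-s_0\rangle|=|A_j(s_i)-A_j(s_0)|\le(q+1)A_j(\bar s).$$

So the component of $y_{j+1}-y_j$ parallel to the affine hull has norm at most $cA_j(\bar s)$, where $c>0$ depends only on the $s_i$. The orthogonal component has norm at most $d_j+d_{j+1}$. Taking $\theta=1/(2c)$ gives

$$\beta_j\le2c\big(\|y_j-\bar s\|^2-\|y_{j+1}-\bar s\|^2\big)+O(d_j+d_{j+1}).$$

Hence $\ell_m<\infty$, $(y_m)$ converges to some $y_\infty\in S^*$, and, for some $c'$ and all large $m$,

$$\ell_m\le c'\big(\|y_m-y_\infty\|+R_m\big). \tag{A4}$$

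It suffices to show that $\|y_m-y_\infty\|=O(R_m)$. If this fails, there is a subsequence along which $R_m/\|y_m-y_\infty\|\to0$ and $(y_m-y_\infty)/\|y_m-y_\infty\|$ converges to a unit vector $\nu$. For any $s\in S^*$ and $\theta>0$, summing (10) from $m$ on gives

$$2\langle y_m-y_\infty\mid s-y_\infty\rangle\le\|y_m-y_\infty\|^2+\theta\ell_m+CR_m.$$

Divide by $\|y_m-y_\infty\|$ and use (A4) to obtain $2\langle\nu\mid s-y_\infty\rangle\le\theta c'$. Since $\theta$ is arbitrary, $\langle\nu\mid s-y_\infty\rangle\le0$ for every $s\in S^*$. Therefore

$$\langle\nu\mid y_m-y_\infty\rangle\le\langle\nu\mid y_m-P_{S^*}y_m\rangle\le d_m\le R_m.$$

Dividing by $\|y_m-y_\infty\|$ and passing to the limit gives $1\le0$, a contradiction. ∎

*Proof of Theorem 3:* Set $d_m=\overline r(\eta_{m-1})$ for $m\ge1$. Then $d_m\to0$ and $\eta_m=O(d_m)$. Propositions 4 and 5 give $d(y_m)\le d_m$ and (10).

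(i): Every subsequence of $(y_m)$ has a further subsequence that converges to some $s\in S^*$. Along it, (10) gives $\limsup\|y_{m+1}-s\|^2\le\theta D$ for every $\theta>0$. Hence $\beta_m\to0$, and Proposition 4(i) yields $n_m=o(\eta_m^{-2})$. The gaps decrease geometrically and, for small $\varepsilon$, the last one lies in $]\lambda\varepsilon,\varepsilon]$. Summation proves the claim.

(ii): Here $d_m=O(\eta_m^\vartheta)$, so Lemma 6 gives $\sum_{j\ge m}\beta_j=O(\eta_m^\vartheta)$. By Proposition 4(i), $n_m=O(\eta_m^{\vartheta-2})$, and summation gives the bound on $T(\varepsilon)$.

Moreover, $y_m\to x_\infty\in S^*$ with $\|y_m-x_\infty\|=O(\eta_m^\vartheta)$. This proves the assertion on the final iterate. Lastly, if $x_n$ belongs to stage $m$, then Lemma 1(i) and Proposition 4(i) give

$$\|x_n-x_\infty\|^2\le\|y_m-x_\infty\|^2+2\gamma\beta_m\to0.\qquad∎$$

*Proof of Proposition 7:* Either test implies $\sum_k\rho_k>\gamma^2$ and hence (2). The proof of Proposition 4(ii) therefore still applies, and $d(y_m)\to0$. Summing Lemma 1(ii) over stage $m$ with $s=P_{S^*}y_m$ gives

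$$\gamma^2<2d(y_m)^2+4n_m\eta_m^2/\mu^2.$$

Apply this to the last stage, where $\eta_m\le\varepsilon$. ∎

*Proof of Theorem 8:* Put $p=1/\vartheta$. Choose $\zeta\in\,]0,1[$ so small that

$$(\forall z\in[\zeta/\lambda,1/\lambda])\quad\sqrt\lambda\,z\exp(-4p\gamma z)\ge\zeta. \tag{A5}$$

This is possible because the left side is log-concave in $z$ and the inequality holds at both endpoints for small $\zeta$. Next, let $\delta>0$ be sufficiently small. In this proof, the constants in $O(\cdot)$ depend only on $p,\lambda,\gamma,\zeta$.

Define

$$J(u,v)=|u|+\max\{|u|,\delta^2|v|^p\}+\frac{\delta|v|^{p+1}}{p+1}.$$

Then $\alpha^*=0$ and $S^*=\{0\}$. Since $J(u,v)\ge|u|+\delta^2|v|^p$, (3) holds.

For $v>0$, put $c=\delta v^p$ and let $\varsigma$ be the sign of $u$, with $\varsigma=1$ if $u=0$. Call $(u,v)$ *exceptional* if $|u|<\delta c$. Select the subgradient $(\varsigma,\,c+p\delta^2v^{p-1})$ at exceptional points and $(2\varsigma,\,c)$ at the others. Both have norm at least $1$. Start from $v_0=\delta$, $u_0=c_0/4$, and $\eta_0=\lambda c_0$.

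We show by induction that $(v_n)$ is positive and nonincreasing, and that each iterate of a stage with gap $\eta$ satisfies

$$\zeta\eta\le c_n\le\eta/\lambda,\qquad\overline\alpha_n\le\eta/\lambda,\qquad|u_n|\le2c_n/(\lambda\zeta). \tag{A6}$$

This holds for $n=0$. Assume it up to $n$, and let $l$ be the first index of the current stage.

*One step.* We have $|\alpha_n|\le\eta/\lambda$ and $t_n=O(\eta)$. Also, $g_n=(a\varsigma,O(\delta))$ and $J(x_n)=a|u_n|+O(\delta\eta)$, with $a\in\{1,2\}$. The projection is inactive, and (4) gives

$$\varsigma u_n^+=\alpha_n/a+O(\delta\eta),\qquad v_n^+=v_n-t_nc_n-\chi_n. \tag{A7}$$

Here $\chi_n=pt_n\delta^2v_n^{p-1}$ if $x_n$ is exceptional, and $\chi_n=0$ otherwise. Since $t_n=O(c_n)$ and $c_n\le\delta v_n$, both $t_nc_n$ and $\chi_n$ are $O(\delta v_n)$. Thus $0<v_n^+<v_n$ and $|u_n^+|\le2\eta/\lambda$.

A stage has at most one exceptional iterate. Indeed, $J=O(\delta\eta)$ at such an iterate, so from then on the levels of the stage are at most $-\eta/2$. By (A7), the later iterates of the stage satisfy $|u|\ge\eta/5>\delta c$.

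*If the step is accepted,* then (2) fails, and (5) gives

$$\eta\sum_{k=l}^nt_k\le2\gamma\|x_l-x_{n+1}\|\le2\gamma\big(v_l+O(\eta)\big).$$

Put $z=c_l/\eta$. Then $z\in[\zeta/\lambda,1/\lambda]$, because $x_l$ is either $x_0$ or the last iterate of the preceding stage. Since $c_k/v_k\le c_l/v_l\le\delta$ for $l\le k\le n$, (A7) yields

$$\ln\frac{c_l}{c_{n+1}}=p\ln\frac{v_l}{v_{n+1}}\le2p\,\frac{c_l}{v_l}\sum_{k=l}^nt_k+O(\delta)\le4p\gamma z+O(\delta).$$

For small $\delta$, (A5) now gives $c_{n+1}\ge\zeta\eta$. The rest of (A6) follows.

*If the rule fires,* consider the affine minorants of $J$ that define $\check J_n$. Each is nonpositive at $0$ and has slope at least $c_n$ in the variable $v$. By soundness,

$$-\eta\le\alpha_n<\check J_n(0,-1)\le-c_n<0.$$

Hence $c_n<\eta$ and $\overline\alpha_n<\eta$, so (A6) holds with the new gap $\lambda\eta$. This completes the induction, and (7) follows.

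*Counting iterations.* Fix $j$ with $\lambda^j\le2^{-p}\zeta$, and let $v$ be the second coordinate of $y_m$. By (A6), $v\ge(\zeta\eta_m/(\lambda\delta))^\vartheta$, and the second coordinate of $y_{m+j}$ is at most $v/2$. The terms $\chi_n$ account for at most $O(j\delta v)\le v/4$ of this decrease, while each term $t_nc_n$ is $O(\eta_m^2)$. Stages $m,\dots,m+j-1$ therefore contain at least a fixed positive multiple of $\eta_m^{\vartheta-2}$ iterations. Apply this to the last $j$ stages before termination. ∎

*Proof of Theorem 10:* Lemma 1(i) does not use (7). Summing it over cycle $m$ gives

$$\sum_nt_n(f_n-\eta_m)\le\|y_m-s\|^2-\|y_{m+1}-s\|^2\le2\gamma\beta_m.$$

Thus $\min_nf_n\le\eta_m+2\gamma\beta_m/\tau_m$, which proves the first assertion.

Now assume (7), and (3) with $\vartheta=1$. Put $a=1/(4\kappa L^2)$ and $B=2\kappa+3/\mu$. By Lemma 1(iii), a step with gap $\eta$ satisfies

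$$d(x_n^+)\le\max\{d(x_n)-a\eta,\ B\eta\}. \tag{A8}$$

Consider only $m$ so large that $am>\max\{B,m^{3/4}\}$.

If $d(y_m)>(am+B)\eta_m$, then (A8) gives $d(y_{m+1})\le d(y_m)-am\eta_m$. Hence $\beta_m>m^{3/4}\eta_m$ and $\eta_{m+1}=\eta_m$. This cannot continue indefinitely.

If $d(y_m)\le(am+B)\eta_m$, then the first block of $m$ steps ends within $B\eta_m$ of $S^*$. Each later block, with gap $\eta$, starts within $2B\eta$ and ends within $B\eta$. Therefore $d(y_{m+1})\le B\eta_m^4\le B\eta_{m+1}^2$, and this second case persists.

For large $m$ we thus have $d(y_m)\le B\eta_m^2$. By Lemma 1(ii),

$$(\forall s\in S^*)\quad\|y_{m+1}-s\|^2\le\|y_m-s\|^2+3m\eta_m^2/\mu^2.$$

Taking $s=P_{S^*}y_m$ shows that $\beta_m=O(\sqrt m\,\eta_m)$. Hence $\eta_{m+1}=\eta_m^2$ for all large $m$. Lemma 6 now applies with $d_m=Bm\eta_m^2$ and gives $\beta_m=O(m\eta_m^2)$.

Since $\tau_m\ge m\eta_m/L^2$, the quantity tested in Step 2 is $O(\eta_m)$. Finally, $\ln(1/\eta_m)$ has exact order $2^m$, and cycle $m$ takes $O(m2^m)$ iterations. The algorithm therefore stops at a cycle with $2^m=O(\ln(1/\varepsilon))$, and the bound follows. ∎
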